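# What a single snapshot reveals about a stochastically perturbed neuronal network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dissipative linear cable equation on a finite metric graph with one lumped soma. The soma is driven by a fractional Brownian motion, and there is no other noise. The stationary potential is observed exactly, at one instant, on an arbitrarily short piece of an edge where the leak is known. We prove that this snapshot almost surely determines the Hurst parameter, the distance to the soma, one amplitude, and the whole admittance (Weyl) function at the point of observation. These invariants are complete: two snapshots have equivalent laws if the invariants agree, and singular laws otherwise. If the observed piece separates the soma from a tree with rationally independent edge lengths and no vertices of degree two, the snapshot identifies that tree among all such trees. In contrast, a recording of finite duration at one interior point of an edge has only four real invariants. Its law is always equivalent to that of a recording on a uniform cylinder.

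*Keywords:* diffusion on networks, fractional Brownian motion, equivalence of Gaussian measures, inverse problems, Gevrey classes.

*AMS Subject Classification:* 60H15, 60G30, 35R30, 34B45.

## 1. Introduction

Bonaccorsi and Mugnolo [3] described the potential in a dendritic network by a cable equation on a metric graph, with fractional noise in dynamic vertex conditions. They showed that, under dissipation, the solution converges in law to a Gaussian measure $\mu$. We ask how much of the network is encoded in *one sample* of $\mu$, restricted to a short piece $I$ of one edge. We call this datum a snapshot. Throughout, there is one dynamic vertex, the soma, and it is the only source of noise.

Our first result, Theorem 3.4, assumes that the leak is known on $I$. It says that the snapshot almost surely determines three numbers and a meromorphic function $m$. When $I$ separates the soma from a part of the network, $m$ is the input admittance of that part. Theorem 3.9 shows that nothing else is determined, since networks which share these invariants have equivalent snapshot laws. Theorem 4.1 gives the corresponding classification for a recording of finite duration at one point, where only four numbers survive. These results concern exact data, and no stability is claimed.

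Later work on vertex noise has treated well-posedness, invariant measures and the strong Feller property for a fixed network [11, 17]. On the inverse side, Avdonin and Bell [1] recover conductances on a tree from a dynamical Neumann-to-Dirichlet map. One random input can replace such a map in several problems [15, 24]. Feizmohammadi [9] recovers a coefficient of a one-dimensional heat equation, together with the unknown initial state, from one passive measurement under support conditions; see also [4, 10]. These inverse results observe the solution at infinitely many times. For deterministic problems with data at one time, see for instance [7]. We know of no earlier theorem which recovers a Weyl function from data at one time on an arbitrarily small set, with unknown input and unknown geometry.

The proof rests on a gap between two Gevrey constants. At distance $d$ from the soma, the time derivatives of the potential grow roughly like $(2n)!\,(\sqrt2/d)^{2n}$. Suppose that one snapshot is compatible with two admittances. We show that a differential operator of infinite order then reduces this growth to roughly $(2n)!\,d^{-2n}$, and that almost surely no such operator exists. The factor $\sqrt2$ is Mityagin's loss factor in Gevrey interpolation. Its link with the Phragmén–Lindelöf principle goes back to him; see Davron and Lissy [8] for an account and for its role in the heat equation.

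Section 2 introduces the model and the Gaussian tools. Section 3 is devoted to snapshots, and Section 4 to recordings at one point.

## 2. Biological motivations

Rall [21, 22] represented the cell body by an isopotential compartment and the dendrites by passive cables. Under strong symmetry conditions, the dendritic tree can then be replaced by one equivalent cylinder. The parameters of such reduced models are commonly identified from time courses of current and potential at one or two sites [5, 6].

For a randomly driven cell there is a second meaning of equivalence. Two cells are equivalent for a given observation if the laws of that observation have the same null sets. No test can then distinguish them with certainty. We shall see that, in this sense, every network in our class has an equivalent cylinder for a finite recording at one site. For a snapshot taken on a tree, only the part on the side of the soma can always be replaced by a cylinder.

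### 2.1. The equation

Let $\mathsf G$ be a finite connected metric graph with edge lengths $\ell_{\mathsf e}\in(0,\infty)$ and a distinguished vertex $\mathsf v_1$, the soma. Write $\partial_{\mathsf e}$ for the derivative at a vertex in the direction of the edge $\mathsf e$. The potential $V$ is continuous on $\mathsf G$ and solves

$$
\begin{aligned}
\partial_tV&=V''-pV &&\text{on each edge},\\
\textstyle\sum_{\mathsf e\sim\mathsf v}\partial_{\mathsf e}V(t,\mathsf v)&=b_{\mathsf v}V(t,\mathsf v) &&\text{for }\mathsf v\ne\mathsf v_1,\\
\mathrm dV(t,\mathsf v_1)&=\Big(\textstyle\sum_{\mathsf e\sim\mathsf v_1}\partial_{\mathsf e}V(t,\mathsf v_1)-b_{\mathsf v_1}V(t,\mathsf v_1)\Big)\mathrm dt+c\,\mathrm dZ(t).
\end{aligned}\tag{2.1}
$$

This is the model of [3] with one active node, local vertex conditions, noiseless passive nodes and arbitrary edge lengths.

**Assumption 2.1.** The leak $p\in L^\infty(\mathsf G)$ and the numbers $b_{\mathsf v}$ are nonnegative and do not all vanish. Moreover $c>0$, and $Z$ is a two-sided fractional Brownian motion with Hurst parameter $H\in(0,1)$, realized on its canonical Polish space.

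**Definition 2.2.** A *window* is an oriented closed interval $I=[0,\delta]$, $\delta>0$, in the interior of an edge. Its initial point $x=0$ is denoted by $\mathsf o$. A *network* is a system (2.1) satisfying Assumption 2.1, together with a window. Objects belonging to a second network carry a tilde. Two networks are *comparable* if $\delta=\tilde\delta$ and $p=\tilde p$ on $I$.

Put $d=\operatorname{dist}(\mathsf v_1,\mathsf o)>0$. For a shortest path $\pi$ from $\mathsf v_1$ to $\mathsf o$, let $w_\pi=\prod 2/\deg\mathsf v$, where $\mathsf v$ runs over the interior vertices of $\pi$. With $\mathsf v$ running over the same vertices, define

$$
a=c\sum_\pi w_\pi,\qquad
\kappa=\deg\mathsf v_1+\frac{c}{a}\sum_\pi w_\pi\Big(\frac12\int_\pi p+\sum_{\mathsf v}\frac{b_{\mathsf v}}{\deg\mathsf v}\Big).\tag{2.2}
$$

Thus $a>0$ and $\kappa\ge1$.

### 2.2. Fractional Brownian motion

We use the spectral representation (see [20])
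$$Z(t)=\int_{\mathbb R}\frac{e^{i\xi t}-1}{i\xi}\,M(\mathrm d\xi).$$
Call $\varphi$ Hermitian if $\varphi(-\xi)=\overline{\varphi(\xi)}$. For Hermitian $\varphi\in L^2(|\xi|^{1-2H}\mathrm d\xi)$, the integrals $\int\varphi\,\mathrm dM$ form a real centered Gaussian family with variance $c_H\int|\varphi|^2|\xi|^{1-2H}\mathrm d\xi$. Here $c_H>0$ depends only on $H$. The integral extends by linearity to complex and Hilbert space valued integrands.

### 2.3. Equivalence of Gaussian laws

Let $f,\tilde f$ be even weights, positive almost everywhere, and write $\|\varphi\|_f^2=\int|\varphi|^2f$. Let $\mathcal U\subset L^2(f+\tilde f)$ be a real vector space of Hermitian functions. Consider the two centered Gaussian families indexed linearly by $\mathcal U$ with variances $\|\varphi\|_f^2$ and $\|\varphi\|_{\tilde f}^2$.

By the Feldman–Hájek theorem [16, Ch. III], their laws are either equivalent or singular. They are equivalent exactly when the two norms are equivalent and the difference of the two inner products is a Hilbert–Schmidt form. We use the following consequence, which is of a standard type.

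**Lemma 2.3.** *Put $h=(f-\tilde f)/(f+\tilde f)$. Suppose that a measurable function $\Lambda$ satisfies $\int\Lambda h^2<\infty$ and, for every $\varphi\in\mathcal U$,*
$$|\varphi|^2f\le\Lambda\|\varphi\|_f^2,\qquad |\varphi|^2\tilde f\le\Lambda\|\varphi\|_{\tilde f}^2\qquad\text{a.e.}$$
*Then the two laws are equivalent.*

*Proof.* Let $\mathcal T$ be the compression of multiplication by $h$ to the closure of $\mathcal U$ in $L^2(f+\tilde f)$. The two inner products are represented by $\frac12(1\pm\mathcal T)$. Choose an orthonormal basis $(\varphi_j)$ inside $\mathcal U$. Applying the assumption to the real and imaginary parts of point evaluations gives $\sum_j|\varphi_j|^2(f+\tilde f)\le2\Lambda$ a.e. Hence
$$\sum_j\|\mathcal T\varphi_j\|^2\le2\int\Lambda h^2<\infty.$$
Since $|h|<1$ a.e., neither $1$ nor $-1$ is an eigenvalue of the compact self-adjoint operator $\mathcal T$. Therefore $\|\mathcal T\|<1$, and the norms are equivalent. ∎

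## 3. The abstract formulation

As in [3], let $\mathcal X=L^2(\mathsf G)\times\mathbb C$. Let $-\mathcal A$ be the operator associated with the form
$$\int_{\mathsf G}\big(|V'|^2+p|V|^2\big)+\sum_{\mathsf v}b_{\mathsf v}|V(\mathsf v)|^2$$
on the pairs $(V,V(\mathsf v_1))$ with $V$ continuous and edgewise $H^1$. It is self-adjoint with compact resolvent, and it is injective by Assumption 2.1. By Neumann bracketing, its eigenvalues satisfy $\lambda_j\ge c_0j^2$ for some $c_0>0$.

Write $\mathcal S(t)=e^{t\mathcal A}$, $R(\lambda)=(\lambda-\mathcal A)^{-1}$ and $\mathfrak e=(0,1)$. Then (2.1) reads
$$\mathrm d\mathfrak v=\mathcal A\mathfrak v\,\mathrm dt+c\,\mathfrak e\,\mathrm dZ.$$

Let $g(\cdot,\lambda)$ be the first component of $cR(\lambda)\mathfrak e$. In the coordinate of the window, set
$$G(\lambda)=g(0,\lambda),\qquad K(\lambda)=\partial_xg(0,\lambda),\qquad m=-K/G.$$
We call the meromorphic function $m$ the *admittance*. We always write $k=\sqrt\lambda$, with the principal branch.

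If $\operatorname{Re}k\ge1$, then $\operatorname{dist}(\lambda,(-\infty,0])\ge1$. Consequently
$$\|R(\lambda)\|_{\mathcal X\to D(\mathcal A)}\le C|\lambda|\qquad(\operatorname{Re}k\ge1).\tag{3.1}$$
In particular $G$ and $K$ are $O(|\lambda|)$ in this region.

**Proposition 3.1.** *As $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\ge0$,*
$$G(\lambda)=\frac a\lambda\,e^{-dk}\Big(1-\frac\kappa k+O(k^{-2})\Big),\qquad K(\lambda)=O(|e^{-dk}|),\tag{3.2}$$
*and $\|g(\cdot,\lambda)\|_{H^2(I)}$ decays faster than any power of $|\lambda|$.*

*Proof.* Regard both ends of $I$ as vertices with $b_{\mathsf v}=0$. This does not change (2.2). On an edge $\mathsf e=[0,\ell]$, let $\phi,\psi$ solve $u''=(k^2+p)u$ with Cauchy data $(1,0)$ and $(0,1)$ at $0$. Put $P_{\mathsf e}=\int_{\mathsf e}p$.

Since $p$ is bounded and $|\arg k|\le\pi/4$, one iteration of the Volterra equations shows that both $2e^{-k\ell}\phi(\ell)$ and $2ke^{-k\ell}\psi(\ell)$ equal $1+P_{\mathsf e}/(2k)+O(k^{-2})$. Every solution satisfies $u'(0)=(u(\ell)-\phi(\ell)u(0))/\psi(\ell)$. For an edge $\mathsf e$ from $\mathsf v$ to $\mathsf w$ this gives
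$$\partial_{\mathsf e}g(\mathsf v)=-\big(k+O(k^{-1})\big)g(\mathsf v)+2ke^{-k\ell_{\mathsf e}}\Big(1-\frac{P_{\mathsf e}}{2k}+O(k^{-2})\Big)g(\mathsf w).\tag{3.3}$$

Put $d(\mathsf v)=\operatorname{dist}(\mathsf v_1,\mathsf v)$ and $y(\mathsf v)=k^2e^{kd(\mathsf v)}g(\mathsf v)$. For the above oriented edge put $\epsilon_{\mathsf e}=\ell_{\mathsf e}+d(\mathsf w)-d(\mathsf v)\ge0$. The vertex conditions become
$$y(\mathsf v)=\frac2{\deg\mathsf v}\sum_{\mathsf e=\mathsf{vw}}e^{-k\epsilon_{\mathsf e}}\Big(1-\frac1k\Big(\frac{P_{\mathsf e}}2+\frac{b_{\mathsf v}}{\deg\mathsf v}\Big)+O(k^{-2})\Big)y(\mathsf w)\qquad(\mathsf v\neq\mathsf v_1),$$
$$y(\mathsf v_1)=c\Big(1-\frac{\deg\mathsf v_1}k+O(k^{-2})\Big)+\sum_{\mathsf e=\mathsf v_1\mathsf w}O(|e^{-k\epsilon_{\mathsf e}}|)\,y(\mathsf w).$$

The coefficients with $\epsilon_{\mathsf e}>0$ are exponentially small. These include all the coefficients in the last sum. The remaining ones have $d(\mathsf w)<d(\mathsf v)$, so they form a bounded nilpotent matrix. Hence $y$ is bounded. Up to an exponentially small error, $y(\mathsf o)$ is the sum over shortest paths of the products of these coefficients. This is the expansion of $G$, and (3.3) then gives the bound for $K$.

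The values of $g$ and $g'$ at both ends of $I$ are exponentially small in $|k|$. The last assertion therefore follows from
$$\int_I\big(|g'|^2+(\lambda+p)|g|^2\big)=[g'\bar g]_0^\delta$$
and $g''=(\lambda+p)g$. ∎

### 3.1. The stationary solution

The stationary solution is
$$\mathfrak v(t)=c\int_{-\infty}^t\mathcal S(t-s)\mathfrak e\,\mathrm dZ(s)=c\int_{\mathbb R}e^{i\xi t}R(i\xi)\mathfrak e\,M(\mathrm d\xi).$$
The last integral converges because $\|R(i\xi)\|\le C/(1+|\xi|)$. In the setting of [3], the law of $\mathfrak v(0)$ is the limit measure $\mu$. From now on $V$ denotes the first component of $\mathfrak v$.

**Definition 3.2.** The *snapshot* of a network is $U=V(0,\cdot)|_I$, regarded as a random element of $L^2(I)$.

By Proposition 3.1, we may choose $t\mapsto V(t,\cdot)|_I$ smooth with values in $H^2(I)$. It solves $\partial_tV=\mathcal LV$, where $\mathcal L=\partial_x^2-p$. Put $q(t)=V(t,0)$ and $J(t)=\partial_xV(t,0)$. Then
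$$q^{(n)}(0)=(\mathcal L^nU)(0),\qquad J^{(n)}(0)=(\mathcal L^nU)'(0).\tag{3.4}$$
The spectral density of $q$ is $f(\xi)=c_H|\xi|^{1-2H}|G(i\xi)|^2$. By (3.2),
$$f(\xi)=c_Ha^2|\xi|^{-1-2H}e^{-d\sqrt{2|\xi|}}\Big(1-\frac{\sqrt2\,\kappa}{\sqrt{|\xi|}}+O(|\xi|^{-1})\Big).\tag{3.5}$$

For a function $u$ on $(-\infty,0]$ and $\operatorname{Re}\lambda\le-1$, set
$$\|u\|_*=\int_{-\infty}^0e^t|u(t)|\,\mathrm dt,\qquad \hat u(\lambda)=\int_{-\infty}^0e^{-\lambda t}u(t)\,\mathrm dt.$$
If $\|u\|_*$ and $\|u'\|_*$ are finite, then
$$|\hat u|\le\|u\|_*,\qquad |u(0)|\le\|u\|_*+\|u'\|_*,\qquad \widehat{u'}=u(0)+\lambda\hat u.\tag{3.6}$$

**Lemma 3.3.** *Almost surely the following assertions hold.*

1. *For every $0<r<d/\sqrt2$ we have $\|q^{(n)}\|_*+\|J^{(n)}\|_*=O\big((2n)!\,r^{-2n}\big)$.*
2. *There is a function $\Theta$, holomorphic off $(-\infty,0]$ and $O(|\lambda|)$ for $\operatorname{Re}k\ge1$, such that*
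$$K\hat q-G\hat J=\Theta\qquad(\operatorname{Re}\lambda\le-1,\ \lambda\notin\mathbb R).\tag{3.7}$$

*Proof.* We have $(r^2|\xi|)^n\le(2n)!\,e^{r\sqrt{|\xi|}}$. By (3.2) and stationarity, the bound in (1) therefore holds in expectation. Summing over $n$ with a smaller $r$ gives it almost surely.

For (2), let $F(\lambda)$ and $F_1(\lambda)$ be the value and the derivative at $\mathsf o$ of $R(\lambda)\mathfrak v(0)$. Put $\zeta(\lambda)=\int(i\xi-\lambda)^{-1}M(\mathrm d\xi)$. Fubini's theorem and the resolvent identity
$$\frac{R(i\xi)}{i\xi-\lambda}=\frac{R(\lambda)}{i\xi-\lambda}-R(\lambda)R(i\xi)$$
give $\hat q=G\zeta-F$ and $\hat J=K\zeta-F_1$, almost surely for each $\lambda$. Thus (3.7) holds with $\Theta=GF_1-KF$. By continuity it holds for all $\lambda$ simultaneously. The bound on $\Theta$ follows from (3.1). ∎

Take $r=d/2$ and put $L=\max(1,16/d^2)$. Since $(2n+2j)!\le4^{n+j}(2n)!(2j)!$, assertion (1) and (3.6) give
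$$\|q^{(n+j)}\|_*+|q^{(n+j)}(0)|\le C\,(2n)!\,(2j)!\,L^{n+j}.\tag{3.8}$$
Here and in all pathwise estimates, $C$ may depend on the sample.

### 3.2. What a snapshot determines

**Theorem 3.4.** *To every network one can assign a Borel event $\Omega_0$ of probability one with the following property. If two networks are comparable and $U(\omega)=\tilde U(\tilde\omega)$ for some $\omega\in\Omega_0$ and $\tilde\omega\in\tilde\Omega_0$, then*
$$(H,d,a,m)=(\tilde H,\tilde d,\tilde a,\tilde m).$$

The event $\Omega_0$ does not depend on the second network. Once $p|_I$ is given, a single map therefore sends almost every snapshot of every network to its $(H,d,a,m)$.

#### Growth of the time derivatives

**Lemma 3.5.** *Let $\sigma_n^2=\mathbb E\,q^{(n)}(0)^2$ and $X_j=q^{(2^j)}(0)/\sigma_{2^j}$. Almost surely,*
$$\lim_{N\to\infty}\frac1{N^2}\sum_{j=1}^{N^2}X_j^2=1.\tag{3.9}$$
*If samples of two networks satisfy (3.9) and $q^{(n)}(0)=\tilde q^{(n)}(0)$ for all $n$, then $(H,d,a)=(\tilde H,\tilde d,\tilde a)$.*

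*Proof.* By (3.5),
$$\sigma_n^2=\int\xi^{2n}f\sim4c_Ha^2\,\Gamma(4n-4H)\,(\sqrt2\,d)^{4H-4n}.\tag{3.10}$$
For $n=2^i<n'=2^j$ we have $|\mathbb EX_iX_j|=\sigma_{(n+n')/2}^2/(\sigma_n\sigma_{n'})$. Since $(\log\Gamma)''(x)\ge1/x$, this is at most $Ce^{-n'/8}$. Hence the variance of the average in (3.9) is $O(N^{-2})$, and the Borel–Cantelli lemma proves (3.9).

By (3.10), $\sigma_n^2/\tilde\sigma_n^2$ has a limit $\vartheta\in[0,\infty]$, and $\vartheta=1$ only if the two triples agree. If the derivatives coincide, then (3.9) for $X_j$ shows that the averages of $\tilde X_j^2$ tend to $\vartheta$. Thus $\vartheta=1$. ∎

Call a real sequence $(e_j)_{j\ge0}$ *admissible* if $e_0=1$ and $((2j)!\,|e_j|)^{1/j}\to0$. For such a sequence put
$$y_n=\sum_{j\ge0}e_j\,q^{(n+j)}(0).$$
The series converges by (3.8). Let
$$\gamma=\frac1\pi\int_0^\pi|\cos t|^{1/2}\,\mathrm dt<1.$$

**Lemma 3.6.** *Let $\rho>\gamma d$. Almost surely, no admissible sequence satisfies $y_n=O((2n)!\,\rho^{-2n})$.*

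*Proof. Step 1: conditional variances.* Let $P(\lambda)=\sum P_j\lambda^j$ be a real polynomial of degree $D$ with $P_0=1$. Put $Y_n=\sum_jP_jq^{(n+j)}(0)$. The conditional variance of $Y_n$ given $Y_0,\dots,Y_{n-1}$ is
$$s_n^2=\inf_Q\int|Q(i\xi)P(i\xi)|^2f(\xi)\,\mathrm d\xi,$$
where $Q$ runs over the monic real polynomials of degree $n$. We bound it from below by Szegő's argument [23, Ch. XII].

Let $\nu_A$ be the probability measure on $[-A,A]$ with density $(\pi\sqrt{A^2-\xi^2})^{-1}$. Write $z\in\mathbb C$ as $\frac A2(w+w^{-1})$ with $|w|\ge1$. Then
$$\int\log|\xi-z|\,\mathrm d\nu_A=\log\frac{A|w|}2\ge\log\frac{\max(A,|z|)}2.$$
Factoring the polynomials, we obtain
$$\int\log|Q(i\xi)|\,\mathrm d\nu_A\ge n\log\frac A2,\qquad\int\log|P(i\xi)|\,\mathrm d\nu_A\ge-D\log2.$$
The function $\log f$ is locally integrable. Hence (3.5) gives, for large $A$,
$$\int\log\big(\pi\sqrt{A^2-\xi^2}\,f\big)\,\mathrm d\nu_A\ge-\gamma d\sqrt{2A}-C\log A.$$
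Apply Jensen's inequality with $A=2(2n/\gamma d)^2$, and then Stirling's formula. For large $n$, uniformly in $P$,
$$s_n\ge2^{-D}n^{-C}(2n)!\,(\gamma d)^{-2n}.\tag{3.11}$$

*Step 2: a finite family of polynomials.* Fix $\rho_1\in(\gamma d,\rho)$ and put $s=\log(\rho_1/\gamma d)>0$. Choose $\alpha\ge1$ with $e^\alpha>L^3\max(1,\rho_1)^4$, and put $\eta=\min(1,s/4\alpha)$.

Let $\mathcal P_N$ consist of the polynomials of degree at most $\eta N$ with $P_0=1$ and
$$(2j)!\,P_j\in e^{-\alpha N}\mathbb Z\cap[-N,N]\qquad(j\ge1).$$
For large $N$ it has at most $(3Ne^{\alpha N})^{\eta N}\le e^{sN^2/2}$ elements. For $P\in\mathcal P_N$ consider the event
$$|Y_n|\le(2n)!\,\rho_1^{-2n}\quad\text{for all }N<n\le2N.\tag{3.12}$$
A Gaussian variable with standard deviation $\sigma$ and any mean lies in $[-t,t]$ with probability at most $t/\sigma$. By successive conditioning and (3.11), the probability of (3.12) is at most
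$$\big(2^{\eta N}(2N)^Ce^{-2sN}\big)^N\le e^{-sN^2}$$
for large $N$. By the Borel–Cantelli lemma, almost surely (3.12) fails for all large $N$ and all $P\in\mathcal P_N$.

*Step 3: approximation.* Fix a sample with this property and with (3.8). Suppose that an admissible sequence satisfies $y_n=O((2n)!\rho^{-2n})$. For large $N$, truncating the sequence and rounding the numbers $(2j)!\,e_j$ gives some $P\in\mathcal P_N$. By (3.8), for $N<n\le2N$,
$$|y_n-Y_n|\le C(2n)!\,L^{2N}\Big(Ne^{-\alpha N}L^N+\sum_{j>\eta N}(2j)!\,|e_j|\,L^j\Big).$$
The last sum decays faster than any exponential in $N$. By the choice of $\alpha$, the right-hand side is $o((2n)!\rho_1^{-2n})$, uniformly in these $n$. The same is true of $y_n$, because $\rho>\rho_1$. Thus (3.12) holds for all large $N$, a contradiction. ∎

#### Two admittances with one snapshot

The next statement is deterministic.

**Proposition 3.7.** *Take samples of two networks with $d=\tilde d$, both satisfying the conclusions of Lemma 3.3. Suppose that $u=q-\tilde q$ and $u_1=J-\tilde J$ vanish to infinite order at $t=0$, and that $m\ne\tilde m$. Then for every $0<\rho<d$ some admissible sequence satisfies $y_n=O((2n)!\,\rho^{-2n})$.*

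*Proof. Step 1: decay of $\hat u$ and $\hat u_1$.* Let $0<r<d/\sqrt2$. By (3.6), $|\hat u(\lambda)|\le|\lambda|^{-n}\|u^{(n)}\|_*$ for all $n$. Multiplying by $(r^2|\lambda|)^n/(2n)!$ and summing, we get
$$|\hat u(\lambda)|\cosh\big(r\sqrt{|\lambda|}\big)\le C\qquad(\operatorname{Re}\lambda\le-1).$$
Hence $\hat u(\lambda)\exp(\sqrt2\,r\sqrt{-1-\lambda})$ is bounded on the line $\operatorname{Re}\lambda=-1$. Its growth in the half-plane $\operatorname{Re}\lambda\le-1$ has order at most $1/2$, so it is bounded there by the Phragmén–Lindelöf principle. The same applies to $u_1$. For every $\theta\in(\pi/2,\pi)$ we obtain
$$|\hat u|+|\hat u_1|=O\big(e^{-\sqrt2\,r\sin(\theta/2)|k|}\big)\qquad(\arg\lambda=\pm\theta).\tag{3.13}$$

*Step 2: elimination of $\hat J$.* Put
$$W=\tilde GK-G\tilde K=G\tilde G(\tilde m-m),\qquad \Psi=\tilde G\Theta-G\tilde\Theta.$$
Then $W\not\equiv0$. Both functions are holomorphic off $(-\infty,0]$ and $O(|k|^4)$ for $\operatorname{Re}k\ge1$. The two identities (3.7) give
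$$W\hat q-\Psi=G\,(\tilde G\hat u_1-\tilde K\hat u).\tag{3.14}$$

*Step 3: division by $W$.* The function $k^{-4}W(k^2)$ is bounded in $\operatorname{Re}k>1$. Let $k_j$ be its zeros there, with multiplicity. The canonical factorization [13, Ch. II] gives $\sum(\operatorname{Re}k_j-1)/|k_j|^2<\infty$ and
$$\log|k^{-4}W(k^2)|=-\tau(\operatorname{Re}k-1)+\sum_j\log|B_j(k)|+\Pi(k),\qquad B_j(k)=\frac{k-k_j}{k+\bar k_j-2}.$$
Here $\tau\ge0$, and $\Pi$ is the Poisson integral of a real measure on the boundary line whose total variation integrates $(1+t^2)^{-1}$. By dominated convergence, $\Pi(k)=o(|k|)$ in every sector $|\arg k|\le\theta'<\pi/2$.

Fix $\rho'\in(\rho,d)$. Choose $r$ close to $d/\sqrt2$ and $\theta$ close to $\pi$ so that
$$\sqrt2\,r\sin(\theta/2)-\tau\cos(\theta/2)>\rho'.\tag{3.15}$$
Choose $\theta'\in(\theta/2,\pi/2)$ and let $\mathcal Z=\{j:|\arg k_j|\le\theta'\}$. The zeros have no finite accumulation point, so $\sum_{\mathcal Z}1/|k_j|<\infty$. Therefore
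$$E(\lambda)=\prod_{j\in\mathcal Z}\Big(1-\frac\lambda{k_j^2}\Big)=\sum_{j\ge0}e_j\lambda^j$$
is entire and $\log|E(k^2)|\le o(|k|)$. We have $e_0=1$, and Cauchy's estimates give $((2j)!\,|e_j|)^{1/j}\to0$.

Now let $k\to\infty$ with $|\arg k|\le\theta/2$. For $j\notin\mathcal Z$ we have $|k-k_j|\ge C^{-1}(|k|+|k_j|)$, and so
$$-2\log|B_j(k)|=\log\Big(1+\frac{4(\operatorname{Re}k-1)(\operatorname{Re}k_j-1)}{|k-k_j|^2}\Big)\le\frac{C|k|(\operatorname{Re}k_j-1)}{(|k|+|k_j|)^2}.$$
For $j\in\mathcal Z$ we have
$$\log\frac{|1-k^2/k_j^2|}{|B_j(k)|}\le2\log\Big(1+\frac{|k|+2}{|k_j|}\Big).$$
By dominated convergence, both bounds sum to $o(|k|)$.

Let $\Sigma=\{|\lambda|\ge R_0,\ |\arg\lambda|\le\theta\}$. Take $R_0$ so large that $\operatorname{Re}k>1$ on $\Sigma$ and $R_0|\cos\theta|>1$. We have shown that $E/W$ is holomorphic near $\Sigma$ and that
$$|E/W|\le\exp\big(\tau\operatorname{Re}k+o(|k|)\big)\quad\text{as }\lambda\to\infty\text{ in }\Sigma.\tag{3.16}$$

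*Step 4: a bounded function on $\Sigma$.* Put $y=\sum_je_jq^{(j)}$. By (3.8), this series and all its derivatives converge in $\|\cdot\|_*$, and $y^{(n)}(0)=y_n$. By (3.6),
$$\hat y=E\hat q+E_1,\qquad E_1(\lambda)=\sum_{i,l\ge0}e_{i+l+1}\,q^{(i)}(0)\,\lambda^l.$$
For every $\epsilon>0$ we have $|e_{i+l+1}|\le C_\epsilon\epsilon^{i+l}/((2i)!\,(2l)!)$. Together with (3.8), this shows that $E_1$ is entire and $O(e^{|k|})$.

The function $\Phi=E_1+E\Psi/W$ is therefore holomorphic near $\Sigma$ and $O(e^{C|k|})$ on $\Sigma$. On the two rays of $\partial\Sigma$, (3.13)–(3.16) give
$$\hat y-\Phi=\frac EW\,(W\hat q-\Psi)=O\big(e^{-\rho'|k|}\big).\tag{3.17}$$
Since $\hat y$ is bounded, $\Phi$ is bounded on $\partial\Sigma$. The opening of $\Sigma$ is less than $2\pi$, and the growth of $\Phi$ has order at most $1/2$. By the Phragmén–Lindelöf principle, $\Phi$ is bounded on $\Sigma$.

*Step 5: the derivatives of $y$.* We use the Cauchy–Heine argument from the Ramis–Sibuya theory of Gevrey asymptotics; see [2]. Let $\Sigma'$ be the closure of $\{|\lambda|\ge R_0\}\setminus\Sigma$. It lies in $\operatorname{Re}\lambda<-1$. For real $\lambda\le-2R_0$, Cauchy's formula gives
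$$\frac{\hat y(\lambda)}\lambda=\frac1{2\pi i}\int_{\partial\Sigma'}\frac{\hat y(z)\,\mathrm dz}{z(z-\lambda)},\qquad0=\frac1{2\pi i}\int_{\partial\Sigma}\frac{\Phi(z)\,\mathrm dz}{z(z-\lambda)}.$$
The two contours traverse the rays in opposite directions. Adding the identities, we get
$$\hat y(\lambda)=-\int\frac{\nu(\mathrm dz)}{1-z/\lambda},$$
where $\nu$ is a complex measure carried by the circle $|z|=R_0$ and the two rays. By (3.17), its density on the rays is $O(|z|^{-1}e^{-\rho'\sqrt{|z|}})$.

On the support of $\nu$, $|1-z/\lambda|$ is bounded below. Hence $\hat y$ has the asymptotic expansion $-\sum_n\lambda^{-n}\int z^n\mathrm d\nu$ as $\lambda\to-\infty$. By (3.6), it also has the expansion $-\sum_ny_n\lambda^{-n-1}$. Comparing coefficients,
$$|y_n|=\Big|\int z^{n+1}\mathrm d\nu\Big|\le CR_0^n+C\int_0^\infty t^ne^{-\rho'\sqrt t}\,\mathrm dt=O\big((2n)!\,\rho^{-2n}\big).$$
Since $q$ is real, we may finally replace $e_j$ by $\operatorname{Re}e_j$. ∎

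#### Proof of Theorem 3.4

Let $\Omega_0$ be a Borel event of probability one on which (3.4), (3.9) and the conclusions of Lemmas 3.3 and 3.6 hold, the latter with $\rho=(1+\gamma)d/2$.

Suppose that $U(\omega)=\tilde U(\tilde\omega)$. The networks are comparable, so (3.4) shows that $q-\tilde q$ and $J-\tilde J$ vanish to infinite order at $0$. Lemma 3.5 gives $(H,d,a)=(\tilde H,\tilde d,\tilde a)$. If $m\ne\tilde m$, then Proposition 3.7 contradicts Lemma 3.6, because $\gamma d<\rho<d$. ∎

**Remark 3.8.** Stationarity is not needed in Theorem 3.4. A solution started at time $-T$ from any real state equals $\mathfrak v(t)+\mathcal S(T+t)\mathfrak u$ for some $\mathfrak u\in\mathcal X$. The theorem holds for the snapshots of such solutions, with the same events, for all $T,\tilde T>0$ and all real $\mathfrak u,\tilde{\mathfrak u}$.

To see this, take a cutoff $\chi$ of Gevrey order $3/2$, equal to $1$ on $[-T/4,0]$ and to $0$ on $(-\infty,-T/2]$. Add $\chi(t)\mathcal S(T+t)\mathfrak u$ to $\mathfrak v(t)$. The semigroup is analytic, so the $n$-th derivatives of the terms added to $q$ and $J$ are $O((2n)!\,\epsilon^n)$ for every $\epsilon>0$. Hence (3.4), (3.9), Lemma 3.3(1) and the conclusion of Lemma 3.6 are preserved. With $\Theta$ formed from the new state at time $0$, the identity (3.7) acquires an error $O(|\lambda|^2e^{T\operatorname{Re}\lambda/4})$ on the rays $\arg\lambda=\pm\theta$. This error is absorbed in (3.17).

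### 3.3. Equivalence of snapshots

**Theorem 3.9.** *The snapshots of two comparable networks have equivalent laws if $(H,d,a,m)=(\tilde H,\tilde d,\tilde a,\tilde m)$. Otherwise their laws are mutually singular.*

*Proof.* If the invariants differ, the sets $U(\Omega_0)$ and $\tilde U(\tilde\Omega_0)$ are disjoint by Theorem 3.4. They are analytic sets, hence universally measurable, and they carry the respective laws.

Suppose now that the invariants agree. Let $\phi,\psi$ be the fundamental solutions on $I$, as in the proof of Proposition 3.1. They are the same for both networks, and $g=G(\phi-m\psi)$ on $I$. For real $\chi\in L^2(I)$ put
$$\varphi_\chi(\xi)=\int_I\chi(x)\big(\phi(x,i\xi)-m(i\xi)\psi(x,i\xi)\big)\,\mathrm dx.$$
The variances of $\int\chi U$ and $\int\chi\tilde U$ are $\|\varphi_\chi\|_f^2$ and $\|\varphi_\chi\|_{\tilde f}^2$. We apply Lemma 2.3 to the space of all $\varphi_\chi$.

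By (3.5), $h=O(|\xi|^{-1/2})$. Put $\beta=\frac12-H\in(-\frac12,\frac12)$. It suffices to prove the pointwise bounds of the lemma with
$$\Lambda(\xi)=C|\xi|^{2\beta}(1+|\xi|)^{-2\beta-1/2}.$$
By the spectral theorem, $\varphi_\chi(\xi)G(i\xi)=u(i\xi)$, where $u(\lambda)=\sum_j\alpha_j/(\lambda+\lambda_j)$ and $\sum|\alpha_j|<\infty$. So we have to show, for either network, that
$$|u(i\xi)|^2\le C(1+|\xi|)^{-2\beta-1/2}\|u\|^2,\qquad\|u\|^2=\int|u(it)|^2|t|^{2\beta}\,\mathrm dt.\tag{3.18}$$
The partial sums of $u$ converge pointwise and in this norm. We may therefore assume that the sum is finite, provided that $C$ does not depend on its length.

Let $B(\lambda)=\prod_j(\lambda_j+\lambda)/(\lambda_j-\lambda)$, over the same indices. The function $\lambda^\beta u$ belongs to the Hardy space of exponent $2$ on the right half-plane, and $(-\lambda)^\beta Bu$ to that on the left half-plane. Their $L^2$ norms on vertical lines are thus at most $\|u\|$.

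Let $D$ be the disc with center $i\xi$ and radius $r=\eta(1+|\xi|)^{1/2}$. Here $\eta$ is so small that $r\le\frac12|i\xi+\lambda_1|$ for all $\xi$. Then $|\lambda+\lambda_j|\ge\frac12|i\xi+\lambda_j|$ on $D$. For $\lambda\in D$ with $\operatorname{Re}\lambda<0$, the bound $\lambda_j\ge c_0j^2$ gives
$$\log|B(\lambda)|^{-2}\le\sum_j\frac{4\lambda_j|\operatorname{Re}\lambda|}{|\lambda+\lambda_j|^2}\le16r\sum_j\frac{\lambda_j}{\lambda_j^2+\xi^2}\le C.$$
Consequently $\int_D|u|^2|\lambda|^{2\beta}\le Cr\|u\|^2$, where we integrate with respect to area. By the mean value property and the Cauchy–Schwarz inequality,
$$|u(i\xi)|^2\le\frac1{(\pi r^2)^2}\int_D|u|^2|\lambda|^{2\beta}\int_D|\lambda|^{-2\beta}\le\frac Cr(1+|\xi|)^{-2\beta}\|u\|^2.$$
This is (3.18). ∎

### 3.4. Recovery of the dendrite

Say that the window is *separating* if $\mathsf o$ cuts $\mathsf G$ into two parts and the part $\mathsf G_+$ containing $I$ does not contain the soma. On a tree, every window oriented away from the soma is separating. We regard $\mathsf o$ as the root of $\mathsf G_+$.

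For $\lambda\notin(-\infty,0]$ there is then a unique solution of $u''=(\lambda+p)u$ on $\mathsf G_+$ with $u(\mathsf o)=1$ that satisfies the conditions at the other vertices. We have $m(\lambda)=-u'(0)$. Thus $m$ is the Weyl function of $\mathsf G_+$.

**Corollary 3.10.** *Consider two comparable networks with separating windows. Suppose that they share a snapshot as in Theorem 3.4, or that their snapshot laws are not singular.*

1. *If $\mathsf G_+$ and $\tilde{\mathsf G}_+$ are single edges, then they have the same length, the same leak $p$ and the same coefficient $b_{\mathsf v}$ at the far end.*
2. *If each of them is a tree with rationally independent edge lengths and no vertices of degree two, then they are isometric as rooted trees. This holds whatever their leaks and vertex coefficients are.*

*Proof.* In either case $m=\tilde m$. Assertion (1) is the Borg–Marchenko theorem [12, Ch. 1]. The asymptotics of the poles of $m$ give the length, and $m$ then determines the potential and the Robin coefficient.

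For (2) we use rational independence in the manner of Gutkin and Smilansky [14] and Kurasov and Nowaczyk [18]. We first remove $p$ and $b$. For an edge $\mathsf e$ with far vertex $\mathsf v$, let $k\,n_{\mathsf e}$ be the Weyl function of the subtree that starts with $\mathsf e$. Put $n_{\mathsf v}=b_{\mathsf v}/k+\sum n_{\mathsf e'}$, summing over the edges that leave $\mathsf v$ away from the root. For fixed $\operatorname{Re}k>0$ and bounded $n_{\mathsf v}$,
$$n_{\mathsf e}=\frac{\sinh k\ell_{\mathsf e}+n_{\mathsf v}\cosh k\ell_{\mathsf e}+O(1/k)}{\cosh k\ell_{\mathsf e}+n_{\mathsf v}\sinh k\ell_{\mathsf e}+O(1/k)}.$$
By Dirichlet's approximation theorem there are $t_j\to\infty$ with $e^{it_j\ell_{\mathsf e}}\to1$ for all edges of both trees. Let $k=s+it_j$ with $s>0$. By induction from the leaves, $n_{\mathsf e}$ tends to its value at $k=s$ for the same tree with $p=0$ and $b=0$. We may therefore assume that $p$ and $b$ vanish on both trees.

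Put $z_{\mathsf e}=e^{-2s\ell_{\mathsf e}}$ and $R_{\mathsf e}=(1-n_{\mathsf e})/(1+n_{\mathsf e})$. The recursion becomes $R_{\mathsf e}=z_{\mathsf e}(1-n_{\mathsf v})/(1+n_{\mathsf v})$. For the edge at the root, $R_{\mathsf e}$ is thus a power series in the variables $z$, convergent near $0$. Any monomial that contains the variable of an edge also contains those of all edges between it and the root.

Let $\mathcal E$ be the set of the numbers $\sum j_{\mathsf e}\ell_{\mathsf e}$ for which $\prod z_{\mathsf e}^{j_{\mathsf e}}$ has a nonzero coefficient. By rational independence and uniqueness of Dirichlet series, $m$ determines $\mathcal E$.

Let $h_{\mathsf v}=\operatorname{dist}(\mathsf o,\mathsf v)$ and $r_{\mathsf v}=2/\deg\mathsf v-1$, so that $r_{\mathsf v}\notin\{0,-1\}$. Set all variables off the path from $\mathsf o$ to $\mathsf v$ equal to zero. Then $R_{\mathsf e}=z_{\mathsf e}r_{\mathsf v}$ on the last edge. For consecutive edges $\mathsf e,\mathsf e'$ of the path that meet at $\mathsf w$,
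$$R_{\mathsf e}=z_{\mathsf e}\Big(r_{\mathsf w}+\frac{(1+r_{\mathsf w})^2R_{\mathsf e'}}{1-r_{\mathsf w}R_{\mathsf e'}}\Big).$$
It follows that $h_{\mathsf v}\in\mathcal E$ for $\mathsf v\ne\mathsf o$. It also follows that $2h_{\mathsf v}-h_{\mathsf w}\in\mathcal E$ if $\mathsf w\ne\mathsf o$ is the parent of $\mathsf v$. Indeed, the two coefficients are $r_{\mathsf v}$ and $r_{\mathsf w}r_{\mathsf v}^2$, each multiplied by factors $(1+r)^2$.

Order the depths of the vertices other than $\mathsf o$ as $h_1<h_2<\cdots$. They are rationally independent. The rational span of $h_1,\dots,h_{i-1}$ is that of the lengths of the edges ending at the corresponding vertices. Hence $h_i$ is the least element of $\mathcal E$ outside this span. So $\mathcal E$ determines all the depths.

Finally, let $\mathsf w\notin\{\mathsf o,\mathsf v\}$ and $2h_{\mathsf v}-h_{\mathsf w}\in\mathcal E$. Then $\mathsf w$ is an ancestor of $\mathsf v$, since otherwise some edge length would have coefficient $-1$. The parent of $\mathsf v$ is therefore the deepest such $\mathsf w$, or $\mathsf o$ if there is none. ∎

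The part of the network on the other side of a separating window is almost invisible. Replace it by a single edge of length $d$ ending in the soma, with noise intensity $a$ and any leak allowed by Assumption 2.1. This preserves $(H,d,a,m)$, so by Theorem 3.9 the new snapshot law is equivalent to the old one.

## 4. Recordings at one point

We now observe $q(t)=V(t,\mathsf o)$ for $-T\le t\le0$. The networks need not be comparable. The admittance is no longer an invariant, and the number $\kappa$ takes its place.

**Theorem 4.1.** *Let $0<T<\infty$. For any two networks, the stationary recordings $q|_{[-T,0]}$ and $\tilde q|_{[-T,0]}$ have equivalent laws if $(H,d,a,\kappa)=(\tilde H,\tilde d,\tilde a,\tilde\kappa)$. Otherwise their laws are mutually singular.*

*Proof.* If $(H,d,a)\ne(\tilde H,\tilde d,\tilde a)$, the laws are singular by Lemma 3.5. Assume that these triples agree. We are in the setting of Subsection 2.3, with $\mathcal U$ the space of the functions $\xi\mapsto\varphi(i\xi)$, where
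$$\varphi(\lambda)=\int_0^Te^{-\lambda t}\chi(t)\,\mathrm dt,\qquad\chi\in L^2(0,T;\mathbb R).$$

*The case $\kappa=\tilde\kappa$.* By (3.5), $h=O(|\xi|^{-1})$. Let $\beta=\frac12-H$. The functions $\lambda^\beta\varphi(\lambda)G(\lambda)$ and $(-\lambda)^\beta e^{T\lambda}\varphi(\lambda)G(-\lambda)$ belong to the Hardy spaces of the right and left half-planes, respectively. Put
$$w(\lambda)=|\lambda|^{2\beta}\,\big|G(|\operatorname{Re}\lambda|+i\operatorname{Im}\lambda)\big|^2.$$
For the unit disc $D$ about $i\xi$ we get $\int_D|\varphi|^2w\le C\|\varphi\|_f^2$. Subharmonicity of $\log|\varphi|$ and Jensen's inequality give
$$|\varphi(i\xi)|^2\le C\|\varphi\|_f^2\,\exp\Big(-\frac1\pi\int_D\log w\Big).$$
For large $|\xi|$, (3.2) shows that $w$ is comparable to $f(\xi)$ on $D$. For bounded $\xi$, the exponential is bounded because $\log w$ is locally integrable. The same holds for the second network. Thus Lemma 2.3 applies with $\Lambda=C(1+f+\tilde f)$.

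*The case $\kappa\ne\tilde\kappa$.* The Hilbert–Schmidt condition now fails by a logarithm. We detect this with localized Fourier coefficients; compare [19]. Choose a nonzero real Gevrey bump function in $(0,T)$ whose Fourier transform satisfies $|\psi(\xi)|\le Ce^{-|\xi|^{2/3}}$. For large integers $n$ put
$$\varphi_n(\xi)=f(n)^{-1/2}\big(\psi(\xi-n)+\psi(\xi+n)\big)\in\mathcal U.$$
By (3.5), $f(\xi)/f(n)\le C\exp(C||\xi|-n|^{1/2})$ for $|\xi|\ge1$. Hence
$$|\varphi_n(\xi)|^2f(\xi)\le C\big(1+f(\xi)\big)\,e^{-||\xi|-n|^{2/3}},$$
and likewise with $\tilde f$. By Schur's test, the Gram matrix of $(\varphi_n)$ in $L^2(f)$ is a bounded operator on $\ell^2$.

If the laws were equivalent, the Hilbert–Schmidt condition would therefore make the numbers $\int|\varphi_n|^2(\tilde f-f)$ square summable. But (3.5) and dominated convergence give
$$\sqrt n\int|\varphi_n|^2(\tilde f-f)\longrightarrow2\sqrt2\,(\kappa-\tilde\kappa)\int|\psi|^2\ne0.$$
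So the laws are singular. ∎

**Corollary 4.2.** *Given any network, take a single cable of any length greater than $d$, with a soma at one end and a Neumann condition at the other. Give it the constant leak $2(\kappa-1)/d$, the somatic coefficient $b_{\mathsf v_1}=1$, the noise intensity $a$ and the Hurst parameter $H$. On every bounded time interval, the stationary recording at distance $d$ from its soma has a law equivalent to that of $q$.*

*Proof.* By (2.2), this cylinder has the invariants $(H,d,a,\kappa)$. ∎
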